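# The Critical Lipschitz Constant of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

We study the worst-case number of queries that a deterministic algorithm needs to solve, to a given accuracy, a discounted stochastic control problem on unit cubes whose cost and transition density are $K$-Lipschitz in the maximum norm. We show that, in every dimension, the dependence on the discount factor changes at exactly $K^*=4\sqrt{9+6\sqrt3}=17.61\ldots$. Below $K^*$ the complexity has the same order as under a mixing assumption, although none is made. At and above $K^*$ it has the order of the general upper bound. The constants in the base of our bounds do not depend on the dimension.

## 1. INTRODUCTION

Let $S=[0,1]^n$ be a state space, $U=[0,1]^m$ a control space, and $\alpha\in(0,1)$ a discount factor. Given a cost $g$ and a transition density $P$, the optimal cost function $J^*$ is the fixed point of the operator

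$$(TJ)(x)=\min_{u\in U}\Big[g(x,u)+\alpha\int_S J(y)P(y|x,u)\,dy\Big].\tag{1.1}$$

Chow and Tsitsiklis (1989) counted the values of $g$ and $P$ needed to approximate $J^*$ within $\varepsilon$ when both functions have Lipschitz constant $K$. Write $d=2n+m$. Under a mixing assumption they obtained the order $((1-\alpha)\varepsilon)^{-d}$, for every $K$. Without it they obtained the larger order $((1-\alpha)^2\varepsilon)^{-d}$, for some sufficiently large $K$. Their Remark 3 explains that a restriction is unavoidable, since a very small $K$ forces mixing.

Thus $K$, which normally affects only constant factors, here affects an exponent. We ask where the exponent changes, whether it passes through intermediate values, and whether the answer depends on the dimension. We prove that for all $n$ and $m$, all $\alpha\ge1/2$, and all $\varepsilon\le\varepsilon_0(K)$, the deterministic query complexity $\mathbf C_K$ satisfies

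$$\mathbf C_K(\alpha,\varepsilon)^{1/d}\asymp\begin{cases}\dfrac1{(1-\alpha)\varepsilon},&K<K^*,\\[3mm]\dfrac1{(1-\alpha)^2\varepsilon},&K\ge K^*,\end{cases}\qquad K^*=4\sqrt{9+6\sqrt3}.\tag{1.2}$$

Here $\asymp$ means equality up to factors that depend only on $K$. As in Chow and Tsitsiklis (1989), Lipschitz constants refer to the maximum norm in all variables jointly.

The first case of (1.2) is not a consequence of mixing: already at $K=12$, a policy can split the state space into two absorbing sets. What we prove is that the span $\max J^*-\min J^*$ is bounded independently of $\alpha$, $n$, and $m$. We also find the rate at which the best such bound $H(K)$ diverges. With $\tau=1/K-1/K^*$,

$$\log H(K)=\Theta\big(\tau^{-1/2}\log(1/\tau)\big)\qquad\text{as }K\uparrow K^*.\tag{1.3}$$

The lower bound in (1.3) uses control spaces whose dimension is of order $\log(1/\tau)$.

Section 2 fixes the model and states the geometric results that we use. Section 3 proves the upper bounds in (1.2) and (1.3), and Section 4 proves the lower bounds. Section 5 compares our results with earlier work.

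## 2. PROBLEM DEFINITION

Let $n\ge1$ and $m\ge0$; when $m=0$, the set $U$ is a single point. Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$. We write $z_+=\max\{z,0\}$. For $E\subset S$, we denote its volume by $|E|$ and put $E^s=\{y\in S\mid \operatorname{dist}(y,E)\le s\}$.

ASSUMPTION 2.1. (a) $P$ is nonnegative and $K$-Lipschitz on $S\times S\times U$.

(b) $g$ is $K$-Lipschitz on $S\times U$, and $|g|\le K$.

ASSUMPTION 2.2. For every $x$ and $u$, the function $P(\cdot|x,u)$ has integral 1.

Let $\mathcal P(K)$ be the class of pairs $(P,g)$ satisfying these assumptions. It is the class $\mathcal P_{\rm prob}$ of Chow and Tsitsiklis (1989), and it grows with $K$. The operator $T$ is monotone and is an $\alpha$-contraction. Its fixed point $J^*$ is continuous and bounded by $K/(1-\alpha)$. We put $\operatorname{sp}(J)=\max J-\min J$ and

$$H(K)=\sup\{\operatorname{sp}(J^*)\mid n\ge1,\ m\ge0,\ \alpha\in(0,1),\ (P,g)\in\mathcal P(K)\}.$$

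*Model of Computation*

An algorithm is deterministic and computes with real numbers. A query is a point $(y,x,u)$, chosen adaptively, and its answer is the pair of values $P(y|x,u)$ and $g(x,u)$. The algorithm is *correct* if, for every member of $\mathcal P(K)$, it returns a piecewise constant function uniformly within $\varepsilon$ of $J^*$. We denote by $\mathbf C_K(\alpha,\varepsilon)$ the least worst-case number of queries of a correct algorithm.

*The Critical Constant*

Let $s_*=0.12569\ldots$ be the smaller root of $12s^2-(6+2\sqrt3)s+1=0$, and let

$$a_*=\tfrac12-s_*\approx0.3743,\qquad q_*=\tfrac1{\sqrt{12}}-s_*\approx0.1630,\qquad c_*=a_*^2-\tfrac1{12}\approx0.05677.$$

The equation for $s_*$ gives $a_*^2+q_*^2=1/6$ and

$$q_*^2=a_*^2-2c_*,\qquad c_*=2q_*s_*+s_*^2,\qquad a_*s_*=q_*(q_*+s_*).\tag{2.1}$$

We have $(a_*-q_*)^2=1/3-1/\sqrt{12}$, hence $(a_*+q_*)^2=1/\sqrt{12}$, and so $c_*^2=(2\sqrt3-3)/144$. Thus $c_*=1/K^*$. Throughout, $\tau=1/K-c_*$.

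The constant enters the upper bound through the polynomial

$$F(c,s)=(c-s^2)^2-s^2\big[(1-2s)^2-8c\big]=c^2+6cs^2-s^2+4s^3-3s^4.$$

By (2.1), $F(c_*,s_*)=0$. The derivative $\partial F/\partial s=12s\,(c-\frac16+s-s^2)$ also vanishes at $(c_*,s_*)$. Dividing out this double root, we get, for $0\le s\le1$,

$$F(c_*,s)=(s-s_*)^2\big[(c_*/s_*)^2+(4-6s_*)s-3s^2\big]\ge\tfrac15(s-s_*)^2.\tag{2.2}$$

*Known Geometric Results*

FACT 2.1 (localization; Lovász and Simonovits, 1993; Kannan *et al.*, 1995). *Let $\Psi_0,\Psi_1$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. There exist points $y,y'$ and an affine function $\ell\ge0$ on $[0,1]$ such that*

$$\int_0^1\Psi_i((1-t)y+ty')\,\ell(t)^{n-1}dt>0,\qquad i=0,1.$$

FACT 2.2 (cross-ratio inequality; Lovász, 1999). *Let $E_0,E_1$ be disjoint measurable subsets of the interior of $S$. Suppose that*

$$\|y-y'\|\,\|z-z'\|\ge\chi\,\|z-y\|\,\|y'-z'\|$$

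*whenever $y\in E_0$, $y'\in E_1$, and $z,y,y',z'$ lie in this order on a chord of $S$ with endpoints $z,z'$. Then $1-|E_0|-|E_1|\ge\chi|E_0||E_1|$.*

FACT 2.3 (interpolation of bounded densities; Agueh, 2005, Proposition 2.4). *Let $k$ be a strictly convex $C^1$ function on $\mathbb R^n$, positive away from $0$ and homogeneous of degree greater than 1. Let $\theta_0,\theta_1$ be densities on $S$ of equal positive mass, both bounded by 1. Let $\Phi$ be the optimal transport map from $\theta_0$ to $\theta_1$ for the cost $k(y-y')$. For each $t\in[0,1]$, the image of $\theta_0$ under $y\mapsto(1-t)y+t\Phi(y)$ is dominated by Lebesgue measure.*

For $0<v<1$, let $I(v)=\min_{j=1,2,\ldots}\,j\min\{v,1-v\}^{1-1/j}$, and let $I(0)=I(1)=0$. Then

$$I(v)\ge1\ \text{ on }[\tfrac14,\tfrac34],\qquad I(v)\ge4v\ \text{ on }[0,\tfrac14],\qquad I(v)\ge5.5\,v\ \text{ on }[0,\tfrac18].\tag{2.3}$$

FACT 2.4 (Bollobás and Leader, 1991). *A set of $vN^n$ vertices of the grid graph on $\{1,\ldots,N\}^n$ is joined to its complement by at least $I(v)N^{n-1}$ edges.*

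We use Fact 2.4 in the following form: if $\phi$ is 1-Lipschitz on $S$ and $t_1<t_2$, then

$$|\{t_1<\phi<t_2\}|\ge\int_{t_1}^{t_2}I(|\{\phi>t\}|)\,dt.\tag{2.4}$$

To obtain this, truncate $\phi$ to $[t_1,t_2]$ and average it over each of $N^n$ equal subcubes. Since $\sum_j|\partial_j\phi|\le1$ almost everywhere, the absolute differences of adjacent averages sum to at most $N^{n-1}|\{t_1<\phi<t_2\}|$. This sum is also the integral over $t$ of the number of edges leaving the set of subcubes whose average exceeds $t$. Apply Fact 2.4, let $N\to\infty$, and use Fatou's lemma.

## 3. UPPER BOUNDS

The idea is as follows. Take two states at distance $r$ and apply the same control to both. If the two next-state densities are carried by sets at distance $r$ or more, then the density at the midpoint state must retain a large part of each. For $K<K^*$ its integral would exceed 1. Hence the two states can be brought closer together, and repeating this step bounds the span of $J^*$.

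THEOREM 3.1 (bounded span below the threshold). *There is an absolute constant $C$ such that $H(K)\le\tau^{-C/\sqrt\tau}$ whenever $0<\tau\le1/100$. In particular, $H(K)<\infty$ for every $K<K^*$.*

*Proof.* The second statement follows from the first because $H$ is nondecreasing. We begin with two inequalities, both of which are equalities for opposite slabs of equal width.

LEMMA 3.1. *Let $E_0,E_1$ be nonempty relatively open subsets of $S$ at distance at least $D$, and let $0<2s\le D$. Then $D<1$ and*

$$\frac1{|E_0|}+\frac1{|E_1|}\ge\frac4{1-D},\tag{3.1}$$

$$\frac{|E_0^s|}{|E_0|}+\frac{|E_1^s|}{|E_1|}\ge2+\frac{4s}{1-D}.\tag{3.2}$$

*Proof.* We may intersect both sets with the interior of $S$. This changes none of the volumes and shows that $D<1$. Every chord of $S$ has length at most 1, so Fact 2.2 applies with $\chi=4D/(1-D)^2$. Therefore

$$\Big(\frac1{|E_0|}-1\Big)\Big(\frac1{|E_1|}-1\Big)\ge1+\chi=\Big(\frac{1+D}{1-D}\Big)^2,$$

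and the arithmetic–geometric mean inequality gives (3.1).

For (3.2), take any $\rho_i>|E_i^s|/|E_i|-1$. It suffices to show that $\rho_0+\rho_1\ge4s/(1-D)$. Apply Fact 2.1 to $\Psi_i=(1+\rho_i)1_{E_i}-1_{E_i^s}$. The resulting segment meets both sets. Identify its intersection with $S$ isometrically with an interval $[0,\Lambda]$, where $\Lambda\le1$. This interval carries a measure $\nu$, with log-concave density, such that $\nu(E_i^s)<(1+\rho_i)\nu(E_i)$.

Consider the open $s$-neighborhood, within the interval, of the trace of $E_i$. One of its connected components $O_i$ satisfies $\nu(O_i)<(1+\rho_i)\nu(E_i\cap O_i)$. Let $\Sigma_i$ be the closed convex hull of $E_i\cap O_i$. Then $O_i$ is the open $s$-neighborhood of $\Sigma_i$, and $\nu(O_i\setminus\Sigma_i)<\rho_i\nu(\Sigma_i)$.

Since $2s\le D$, the sets $O_0$ and $O_1$ are disjoint. The endpoints of $\Sigma_i$ lie in the closure of $E_i$, so $\Sigma_0$ and $\Sigma_1$ are at distance at least $D$. Orient the interval so that $\Sigma_0$ is on the left, and let $x_0$ and $\Lambda-x_1$ be the facing endpoints. Then $x_0,x_1>0$, $x_0+x_1\le1-D$, and

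$$\rho_0+\rho_1>\frac{\nu[x_0,x_0+s]}{\nu[0,x_0]}+\frac{\nu[\Lambda-x_1-s,\Lambda-x_1]}{\nu[\Lambda-x_1,\Lambda]}.$$

Replace the density of $\nu$ by the multiple of $e^{\gamma t}$ that agrees with it at $x_0$ and $\Lambda-x_1$. By log-concavity, the new density is no larger between these points and no smaller outside them. Hence neither ratio increases. By symmetry we may take $\gamma>0$; the case $\gamma=0$ follows by continuity. For $z>0$ we have $1/(1-e^{-z})\ge1/z+1/2$ and $1/(e^z-1)\ge1/z-1/2$. Consequently,

$$\rho_0+\rho_1>\frac{e^{\gamma s}-1}{1-e^{-\gamma x_0}}+\frac{1-e^{-\gamma s}}{e^{\gamma x_1}-1}\ge\frac{e^{\gamma s}-1}{\gamma x_0}+\frac{1-e^{-\gamma s}}{\gamma x_1}\ge\frac{4\sinh(\gamma s/2)}{\gamma\sqrt{x_0x_1}}\ge\frac{4s}{1-D}.$$

Q.E.D.

The next lemma produces the critical constant. Its functions $f_0$, $f_1$, and $f$ stand for the densities at two states and at their midpoint, divided by $K$.

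LEMMA 3.2. *Let $s>0$, $c\ge0.055$, and $\xi\ge0$. Let $\phi$ be 1-Lipschitz on $S$, and suppose that $f_0=(-\phi-s)_+$ and $f_1=(\phi-s)_+$ both have integral at least $c$. Let $f\ge0$ have integral at most $c+\xi$, and suppose that $f(y)\ge f_i(y')-s$ for $i=0,1$ whenever $\|y-y'\|\le s$. Then*

$$c-\xi\le c_*-\tfrac12(s-s_*)^2.\tag{3.3}$$

*Proof.* For $t\ge0$, let $E_i(t)=\{f_i>t\}$ and $v_i(t)=|E_i(t)|$, so that $\int f_i=\int_0^\infty v_i$.

We first show that $v_i(0)>1/4$. Suppose not, and let $t'$ be the least $t$ with $v_i(t)\le1/8$. The sets $\{0<f_i<t'\}$ and $\{f_i>t'\}$ then each have volume at most $1/8$. By (2.3) and (2.4),

$$4\int_0^{t'}v_i\le\tfrac18,\qquad 5.5\int_{t'}^\infty v_i\le\tfrac18.$$

This gives $\int f_i\le1/32+1/44<0.055$, a contradiction.

It follows that $|\{\phi>t\}|\in[1/4,3/4]$ for $|t|<s$. By (2.4), $|\{|\phi|<t\}|\ge2t$ for $0<t\le s$. Now $E_0(t)^s\subset\{\phi\le-t\}$ and $E_1(t)^s\subset\{\phi\ge t\}$. These two sets are therefore disjoint for all $t>0$, and

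$$\sum_i\int_0^s|E_i(t)^s|\,dt\le\int_0^s(1-2t)\,dt=s-s^2.\tag{3.4}$$

Next we pair the level sets of $f_0$ and $f_1$ according to the mass lying below them. For $0\le z<c$, define $t_i(z)$ by $\int_0^{t_i(z)}v_i=z$. This function is locally Lipschitz, with derivative $1/v_i(t_i(z))$ almost everywhere. The two sets $E_i(t_i(z))$ are nonempty, and their distance is at least $D(z)=2s+t_0(z)+t_1(z)$. By Lemma 3.1, $D<1$ and $D'\ge4/(1-D)$. Integration gives

$$(1-D(z))^2\le(1-2s)^2-8z.$$

In particular $8c\le(1-2s)^2$, which implies $s<0.17$. Changing variables and using (3.2), we obtain

$$\begin{aligned}\sum_i\int_0^\infty|E_i(t)^s|\,dt&\ge\int_0^c\sum_i\frac{|E_i(t_i(z))^s|}{|E_i(t_i(z))|}\,dz\\&\ge2c+\int_0^c\frac{4s\,dz}{\sqrt{(1-2s)^2-8z}}\\&=2c+s(1-2s)-s\sqrt{(1-2s)^2-8c}.\end{aligned}\tag{3.5}$$

Since $f\ge t-s$ on each of the disjoint sets $E_i(t)^s$, subtracting (3.4) from (3.5) yields

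$$c+\xi\ge\sum_i\int_s^\infty|E_i(t)^s|\,dt\ge2c-s^2-s\sqrt{(1-2s)^2-8c}.$$

Put $b=c-\xi\le c$. Then $b-s^2\le s\sqrt{(1-2s)^2-8b}$. If $b\le s^2$, then $b<0.03$, whereas the right-hand side of (3.3) exceeds $0.04$. Otherwise, squaring gives $F(b,s)\le0$, and (2.2) shows that

$$(c_*-b)(c_*+b+6s^2)=F(c_*,s)-F(b,s)\ge\tfrac15(s-s_*)^2.$$

Thus $b\le c_*$. The second factor on the left is then below $2/5$, and (3.3) follows. Q.E.D.

In our application the two densities are separated only up to a set of small probability. Such a set cannot simply be cut out, since in high dimension its neighborhoods may have large volume. The next lemma deals with this.

LEMMA 3.3. *Let $\varphi$ be continuous on $S$, and let $B\subset S$ be a Borel set. Suppose that*

$$|\varphi(y)-\varphi(y')|\le\|y-y'\|+2\int_0^11_B((1-t)y+ty')\,dt,\qquad\forall y,y'\in S.$$

*Then some 1-Lipschitz function $\psi$ satisfies $\int_S|\varphi-\psi|\le2|B|$.*

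*Proof.* The 1-Lipschitz functions form a convex subset $\mathcal L$ of $L^1(S)$. The distance from $\varphi$ to $\mathcal L$ is attained, by the Arzelà–Ascoli theorem. By the Hahn–Banach theorem it equals

$$\sup_{|\theta|\le1}\Big[\int\theta\varphi-\sup_{\psi\in\mathcal L}\int\theta\psi\Big].$$

We need only consider nonzero $\theta$ with integral 0. By Kantorovich–Rubinstein duality, the inner supremum is then the least cost $W$ of transporting $\theta_+$ to $(-\theta)_+$ with cost $\|y-y'\|$.

Apply Fact 2.3 with $k(z)=\|z\|_p^{1+1/p}$. As $p\to\infty$, this cost tends to $\|z\|$ uniformly on $[-1,1]^n$. Hence $\int\|y-\Phi(y)\|\,\theta_+(y)\,dy\le W+o(1)$. The hypothesis on $\varphi$ and Fact 2.3 now give

$$\int\theta\varphi=\int\big[\varphi(y)-\varphi(\Phi(y))\big]\theta_+(y)\,dy\le W+o(1)+2|B|.$$

Q.E.D.

We now fix $(P,g)\in\mathcal P(K)$, with $0<\tau\le1/100$, and define

$$\Delta(r)=10^{-4}\big[\tau+(r-2s_*)^2\big],\qquad\beta=10^{-4}\tau,\qquad\eta=\beta^2.$$

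LEMMA 3.4. *Let $0<r\le1$, $\|x-x'\|\le r$, and $u\in U$. Let $G_0$ and $G_1$ be closed sets of probability at least $1-\eta$ under $P(\cdot|x,u)$ and $P(\cdot|x',u)$, respectively. Then $\operatorname{dist}(G_0,G_1)\le(r-\Delta(r))_+$.*

*Proof.* Write $\Delta=\Delta(r)$, $\sigma=(r-\Delta)_+$, and $s=r/2$, and suppose that the distance exceeds $\sigma$. Let $p_0$, $p_1$, and $f$ be the densities at $x$, $x'$, and $(x+x')/2$ under the control $u$, each divided by $K$. They are 1-Lipschitz with integral $1/K$, and hence bounded by 2. The set

$$B=(\{p_0>\beta\}\setminus G_0)\cup(\{p_1>\beta\}\setminus G_1)$$

has volume at most $2\eta/(K\beta)\le\beta/4$. Define

$$\varphi=(p_1-\beta)_+-(p_0-\beta)_++\min\{\sigma,\operatorname{dist}(\cdot,G_0)\}-s.$$

Each of the first three terms is 1-Lipschitz. At any point outside $B$, at least two of them attain a global extremum. Along any segment, the slope of $\varphi$ is therefore at most $1+2\cdot1_B$ in absolute value, almost everywhere. Let $\psi$ be the function supplied by Lemma 3.3, and put

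$$\phi=\max\{-s-p_0,\ \min\{\psi,\ s+p_1\}\}.$$

This function is 1-Lipschitz. The corresponding functions of Lemma 3.2 are

$$f_0=\min\{p_0,(-\psi-s)_+\},\qquad f_1=\min\{p_1,(\psi-s)_+\}.$$

Consider a point outside $B$. If $p_0>\beta$ there, then $-\varphi-s=p_0-\beta$. If $p_1>\beta$, then $\varphi-s\ge p_1-\beta-\Delta$. In every case, $p_i-f_i\le\beta+\Delta+|\varphi-\psi|$ outside $B$. Thus

$$\int(p_i-f_i)\le\beta+\Delta+4|B|\le3\Delta.$$

By Assumption 2.1(a), $f(y)\ge p_i(y')-s\ge f_i(y')-s$ whenever $\|y-y'\|\le s$. Lemma 3.2 therefore applies with $c=c_*+\tau-3\Delta\ge0.055$ and $\xi=3\Delta$. It gives $6\Delta\ge\tau+(r-2s_*)^2/8$, contrary to the definition of $\Delta$. Q.E.D.

We return to the theorem. Let $r_0=1$ and $r_{j+1}=(r_j-\Delta(r_j))_+$, and let $N$ be the first index with $r_N=0$. We have $\Delta\le2\Delta(r_j)$ on $[r_{j+1},r_j]$. Every step except possibly the last thus contributes at least $1/2$ to $\int_0^1dr/\Delta(r)$. This integral is at most $10^4\pi/\sqrt\tau$, so $N=O(\tau^{-1/2})$.

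Define

$$V(r)=\operatorname{sp}(J^*)-\max\{J^*(x)-J^*(x')\mid\|x-x'\|\le r\}.$$

Then $V(1)=0$ and $V(0)=\operatorname{sp}(J^*)$. For $j<N$, let $x,x'$ attain the maximum at $r_j$, and let $u$ be an optimal control at $x'$. Put

$$e_0=\int\big(\max J^*-J^*(y)\big)P(y|x,u)\,dy,\qquad e_1=\int\big(J^*(y)-\min J^*\big)P(y|x',u)\,dy.$$

Both numbers lie in $[0,\operatorname{sp}(J^*)]$. Using the control $u$ at $x$ as well, we get

$$\operatorname{sp}(J^*)-V(r_j)\le K+\alpha\big(\operatorname{sp}(J^*)-e_0-e_1\big)\le K+\operatorname{sp}(J^*)-e_i.$$

Hence $e_i\le K+V(r_j)$ for $i=0,1$. Let $M=(K+V(r_j))/\eta$. By Markov's inequality, Lemma 3.4 applies to the sets

$$G_0=\{J^*\ge\max J^*-M\},\qquad G_1=\{J^*\le\min J^*+M\}.$$

Their distance is thus at most $r_{j+1}$, which implies $V(r_{j+1})\le2M$. Therefore $K+V(r_{j+1})\le(3/\eta)(K+V(r_j))$, and

$$\operatorname{sp}(J^*)=V(r_N)\le K(3/\eta)^N\le\tau^{-C/\sqrt\tau}.$$

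Q.E.D.

The passage from the span to the number of queries is the usual discretization argument (cf. Whitt, 1978; Chow and Tsitsiklis, 1991).

THEOREM 3.2 (upper bound on the number of queries). *Let $\Gamma=\min\{H(K),\,2K/(1-\alpha)\}$. For all $K$, $n$, $m$, $\alpha$, and all $\varepsilon\le1$,*

$$\mathbf C_K(\alpha,\varepsilon)\le\Big\lceil\frac{K(1+\Gamma)}{(1-\alpha)\varepsilon}\Big\rceil^{d}.$$

*Proof.* Let $1/\delta$ be the integer whose $d$th power appears above, so that $K\delta\le1$. Divide $S\times S\times U$ into cubes of side $\delta$ and query their centers. This gives piecewise constant approximations of $g$ and $P$ with uniform error at most $K\delta/2$. Normalize the approximation of each $P(\cdot|x,u)$ to have integral 1. Its $L^1$ error is then at most $K\delta$.

Let $\tilde T$ be the resulting operator. A difference of two probability densities integrates constants to zero, so

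$$\sup|\tilde TJ^*-J^*|\le K\delta(1+\Gamma)/2\le(1-\alpha)\varepsilon/2.$$

The piecewise constant fixed point of $\tilde T$ is therefore within $\varepsilon/2$ of $J^*$. Finitely many iterations of $\tilde T$ approximate it within $\varepsilon/2$, with no further queries. Q.E.D.

## 4. LOWER BOUNDS

We now construct a kernel with Lipschitz constant $K^*$ and two absorbing sets. It is constant on suitable boxes, so an adversary can perturb it there without increasing its Lipschitz constant. This is why $K^*$ itself belongs to the harder case.

THEOREM 4.1 (lower bounds on both sides of the threshold). *Let $\alpha\ge1/2$ and $\varepsilon\le2^{-17}\min\{1,K^2\}$. For all $n$ and $m$,*

$$\mathbf C_K(\alpha,\varepsilon)\ge\Big(\frac{2^{-20}K^2}{(1-\alpha)\varepsilon}\Big)^d.\tag{4.1}$$

*If in addition $K\ge K^*$, then*

$$\mathbf C_K(\alpha,\varepsilon)\ge\Big(\frac{2^{-19}K}{(1-\alpha)^2\varepsilon}\Big)^d.\tag{4.2}$$

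*Proof.* Let $R=\{y\in S\mid y_1\le1/8\}$ and $\bar y=(1-y_1,y_2,\ldots,y_n)$. Let $\bar R$ be the image of $R$ under this reflection.

LEMMA 4.1. *Let $(P,g)\in\mathcal P(K)$, with $g$ independent of $u$, and let $\alpha\ge1/2$. Suppose that there are a closed set $A\supset R$, a density $p$, and a number $\Gamma>0$ such that:*

(a) *$P(\cdot|x,u)=p$ for all $x\in A$ and $u\in U$, and $p$ vanishes outside $A$;*

(b) *$p$ is constant on $\bar R$, and is constant and at least 1 on $R$;*

(c) *$J^*(y)-J^*(\bar y)\ge\Gamma$ for all $y\in R$.*

*If $\varepsilon\le2^{-16}\min\{1,K\}\Gamma$, then $\mathbf C_K(\alpha,\varepsilon)\ge\big(2^{-19}K\Gamma/((1-\alpha)\varepsilon)\big)^d$.*

*Proof.* Let $\delta=2^{13}(1-\alpha)\varepsilon/(K\Gamma)$, so that $\delta\le1/16$ and $K\delta\le1-\alpha$. Suppose that a correct algorithm, run on $(P,g)$, queries at most $2^{-10}(2\delta)^{-d}$ points. Let $X$ consist of these points $(y,x,u)$ and their reflections $(\bar y,x,u)$. Define

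$$\zeta(y,x,u)=\min\big\{\delta,\ \operatorname{dist}((y,x,u),X),\ (\tfrac18-y_1)_+,\ (\tfrac18-x_1)_+\big\},$$

$$\hat P(y|x,u)=P(y|x,u)-K\zeta(y,x,u)+K\zeta(\bar y,x,u).\tag{4.3}$$

The function $\hat P$ is continuous and nonnegative, and has integral 1 in $y$. It differs from $P$ only on the boxes $R\times R\times U$ and $\bar R\times R\times U$, on each of which $P$ is constant. It is therefore $K$-Lipschitz. It also agrees with $P$ at every query.

The $\delta$-balls around the points of $X$ have total volume at most $2^{-9}$, while $\{x_1,y_1\le1/16\}$ has volume $2^{-8}$. Hence there is a control $u$ with $\iint\zeta(y,x,u)\,dy\,dx\ge2^{-9}\delta$.

Let $\hat T$ and $\hat J^*$ correspond to $(\hat P,g)$. By (c), $\hat TJ^*\le J^*$, so $e=J^*-\hat J^*$ is nonnegative. In the original instance every control is optimal on $A$. For $x\in A$ we also have $\hat P(\cdot|x,u)\ge(1-K\delta)p$. Thus, for $x\in A$,

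$$e(x)\ge\alpha\int(P-\hat P)J^*\,dy+\alpha\int\hat Pe\,dy\ge\alpha K\Gamma\int\zeta(y,x,u)\,dy+\alpha(1-K\delta)\int pe.$$

Multiplying by $p(x)$ and integrating gives

$$\int pe\ge\frac{2^{-9}\alpha K\Gamma\delta}{1-\alpha+K\delta}\ge4\varepsilon.$$

The algorithm returns the same function for both instances, so it cannot be correct. It must therefore make more than $2^{-10}(2\delta)^{-d}$ queries. Since $d\ge2$, this number is at least $(2^6\delta)^{-d}$. Q.E.D.

The choice $P=1$, $g=K(1-x_1)$, $A=S$, and $\Gamma=3K/4$ proves (4.1).

For (4.2), we must turn a trapezoidal density at one end of $[0,1]$ into one at the other end, keeping the integral fixed. For $(c,a_0,a_1)$ near $(c_*,a_*,a_*)$, define

$$q_i=\sqrt{a_i^2-2c},\qquad h_i=a_i-q_i,\qquad r=\sqrt{2q_0^2+2q_1^2+4c}-q_0-q_1.\tag{4.4}$$

At $(c_*,a_*,a_*)$, Eq. (2.1) gives $q_i=q_*$ and $r=2s_*$. We fix a neighborhood of this point on which

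$$\tfrac15<h_i<r<\tfrac12,\qquad\tfrac18<q_i<a_i<\tfrac38,\qquad\max_ia_i-\min_iq_i<1-a_0-a_1.\tag{4.5}$$

LEMMA 4.2. *For parameters in this neighborhood, there is a nonnegative 1-Lipschitz function $Q$ on $[0,\infty)\times[0,1]$ such that $\int_0^1Q(t,y)\,dy=c$ for all $t$, and*

$$Q(0,y)=\min\{h_0,(a_0-y)_+\},\qquad Q(t,y)=\min\{h_1,(y-1+a_1)_+\}\quad\text{for }t\ge r.$$

*Proof.* For $0\le t\le r$, put $z_0=h_0-t$ and $z_1=h_1-r+t$. For $w\ge0$, consider the function

$$y\mapsto\max\big\{w,\ \min\{z_0,a_0-y\},\ \min\{z_1,y-1+a_1\}\big\}.\tag{4.6}$$

Its integral is

$$M(t,w)=w+\sum_{i:\,z_i>w}\int_w^{z_i}(a_i-z)\,dz.$$

Since $\int_0^{h_i}(a_i-z)\,dz=c$, we have $M(t,0)\le c$ whenever some $z_i\le0$, with equality at $t=0$ and $t=r$. If both $z_i$ are positive, then

$$\begin{aligned}M(t,0)&=2c+\tfrac12(q_0^2+q_1^2)-\tfrac12\big[(q_0+t)^2+(q_1+r-t)^2\big]\\&\le2c+\tfrac12(q_0^2+q_1^2)-\tfrac14(q_0+q_1+r)^2=c.\end{aligned}$$

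The function $M$ is continuous, and it is strictly increasing and unbounded in $w$. Hence there is a unique $w(t)\ge0$ with $M(t,w(t))=c$, and $w(0)=w(r)=0$.

Consider the piecewise polynomial function $\xi\mapsto M(t\pm\xi,w+\xi)$. Its derivative is 1 when the sum defining $M$ is empty, and at least $1-2a_i$ when only term $i$ is present. When both terms are present, it is at least

$$1-a_0-a_1-|(a_0-z_0)-(a_1-z_1)|.$$

This is positive by (4.5), because $a_i-z_i\in[q_i,a_i]$. Consequently $M(t',w(t)+|t-t'|)\ge c$, so $w(\cdot)$ is 1-Lipschitz.

Let $Q(t,\cdot)$ be the function (4.6) with $w=w(t)$, and put $Q(t,\cdot)=Q(r,\cdot)$ for $t>r$. Maxima and minima of 1-Lipschitz functions are 1-Lipschitz, so $Q$ has the required properties. Q.E.D.

Apply Lemma 4.2 at $(c_*,a_*,a_*)$, and let

$$P(y|x,u)=K^*Q\big((x_1-a_*)_+,y_1\big),\qquad g(x,u)=\min\{1,\,8(\tfrac12-x_1)_+\}.\tag{4.7}$$

This pair belongs to $\mathcal P(K)$ for every $K\ge K^*$. Since $a_*+2s_*=1-a_*$, both $A=\{x_1\le a_*\}$ and $\{x_1\ge1-a_*\}$ are absorbing. The cost is 1 on the first set and 0 on the second. Condition (b) of Lemma 4.1 follows from (4.5). The lemma thus applies with $\Gamma=1/(1-\alpha)$ and gives (4.2). Q.E.D.

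Theorems 3.1, 3.2, and 4.1 prove (1.2). The next result shows that the rapid growth allowed by Theorem 3.1 does occur.

THEOREM 4.2 (lower bound near the threshold). *There are absolute constants $\tau_0,\kappa>0$ such that $H(K)\ge\tau^{-\kappa/\sqrt\tau}$ whenever $0<\tau\le\tau_0$. If also $m\ge\log_2(1/\tau)$, $\alpha\ge1/2$, and $\varepsilon\le2^{-19}$, then for every $n$,*

$$\mathbf C_K(\alpha,\varepsilon)\ge\Big(\frac{2^{-21}K}{(1-\alpha)\,(1-\alpha+\tau^{\kappa/\sqrt\tau})\,\varepsilon}\Big)^d.\tag{4.8}$$

*Proof.* In (4.4), take $a_0=a_*$ and consider the smooth function $\omega(c,a_1)=a_*+a_1+r-1$. It vanishes at $(c_*,a_*)$. At that point, by (2.1),

$$\frac{\partial\omega}{\partial a_1}=1+\frac{a_*}{q_*+s_*}-\frac{a_*}{q_*}=0.$$

By Taylor's theorem there is an absolute constant $L\ge1$ such that, for small $\tau$,

$$\omega(c_*+\tau,a_1)\le L\tau\qquad\text{whenever }|a_1-a_*|\le\sqrt\tau.\tag{4.9}$$

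Let $N=\lfloor1/(L\sqrt\tau)\rfloor$. For $j=1,\ldots,N$, let $Q_j$ be the function of Lemma 4.2 with $c=1/K$, $a_0=a_*$, and $a_1=a_*+jL\tau$. These functions all agree at $t=0$. For $m\ge\log_2(1/\tau)$ we can choose distinct vertices $u_1,\ldots,u_N$ of $U$. Put

$$P(y|x,u)=KQ_j\big(\min\{(x_1-a_*)_+,\ \tfrac12-\|u-u_j\|\},\ y_1\big)\qquad\text{if }\|u-u_j\|<\tfrac12,$$

and put $P(y|x,u)=KQ_1(0,y_1)$ for all other $u$. The pieces are $K$-Lipschitz and join continuously, so $P$ is $K$-Lipschitz. Take $g$ as in (4.7). The set $A=\{x_1\le a_*\}$ is absorbing under every control, and $J^*=1/(1-\alpha)$ on it.

For $0\le j\le N$, let $Z_j=\{x_1\ge1-a_*-jL\tau\}$. The cost vanishes on these sets. If $x\in Z_{j-1}$, then by (4.9), $x_1-a_*$ is at least the value of $r$ associated with $Q_j$. The control $u_j$ therefore produces the right-hand trapezoid of $Q_j$. The next state lies in $Z_j$, and it lies outside $Z_0$ with probability at most $K(jL\tau)^2/2\le9\tau$.

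At each $x\in Z_{N-1}$, use the control $u_j$ with the least $j$ for which $x\in Z_{j-1}$. Start the process in $Z_0$. It can first leave $Z_{N-1}$ at a given time only if its last $N$ transitions all ended outside $Z_0$. This has probability at most $\lambda=(9\tau)^N$. The expected cost at time $t$ is thus at most $\min\{1,t\lambda\}$. Since $\bar R\subset Z_0$, we obtain, for $y\in R$,

$$J^*(y)-J^*(\bar y)\ge\sum_{t\ge0}\alpha^t(1-t\lambda)_+\ge\sum_{t\ge0}\big(1-t(1-\alpha+\lambda)\big)_+\ge\frac1{4(1-\alpha+\lambda)}.$$

For suitable $\tau_0$ and $\kappa$ we have $4\lambda\le\tau^{\kappa/\sqrt\tau}$. Letting $\alpha\uparrow1$ gives the bound on $H(K)$, and Lemma 4.1 gives (4.8). Q.E.D.

*Remarks*

1. Theorems 3.1 and 4.2 prove (1.3). Theorems 3.1 and 3.2 also give an upper bound of the same form as (4.8), with other absolute constants in place of $2^{-21}$ and $\kappa$.

2. Let $m\ge1$. The kernel $8(1-u_1)(\frac12-y_1)_++8u_1(y_1-\frac12)_+$ is 12-Lipschitz. The policy that sets the first control coordinate to 0 for $x_1\le1/2$, and to 1 otherwise, has two absorbing sets. No condition that makes every policy mix can therefore account for the range $12\le K<K^*$.

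3. For uncontrolled chains, $K^*$ is the exact threshold for uniform ergodicity. At $K^*$, the kernel (4.7) has two absorbing sets. Below $K^*$, we may assume $\tau\le1/100$. Let $v:S\to[0,1]$ be continuous, and put

   $$V_k(r)=1-\max_{\|x-x'\|\le r}\big[P^kv(x)-P^kv(x')\big].$$

   Lemma 3.4 and Markov's inequality give $V_k(r_{j+1})\le2V_{k+1}(r_j)/\eta$, with $r_j$, $N$, and $\eta$ as in Theorem 3.1. Since $V_0(0)=1$, we get $V_N(1)\ge(\eta/2)^N$. Any two $N$-step distributions are thus within total variation distance $1-(\eta/2)^N$, whatever the dimension.

4. The same threshold decides whether the average cost $\lim_{\alpha\uparrow1}(1-\alpha)J^*_\alpha$ can be approximated at all. Let $K<K^*$, $\alpha'\ge\alpha$, and $\lambda=(1-\alpha)\min J^*_\alpha$. The function $W=J^*_\alpha-\min J^*_\alpha+\lambda/(1-\alpha')$ satisfies $0\le T_{\alpha'}W-W\le(\alpha'-\alpha)H(K)$. Hence

   $$\lambda\le(1-\alpha')J^*_{\alpha'}\le\lambda+(1-\alpha)H(K).$$

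   The limit therefore exists and is constant, and Theorem 3.2 finds it within $\varepsilon$ using $O(\varepsilon^{-d})$ queries. For $K\ge K^*$, no finite set of queries distinguishes (4.7) from a perturbation (4.3). Such a perturbation lowers the average cost on $A$ from 1 to 0, so no accuracy better than $1/2$ can be guaranteed.

## 5. DISCUSSION

Equation (1.2) gives the order of the deterministic query complexity for every Lipschitz constant. For a fixed $K$, no intermediate exponent occurs. The closest earlier work is Chow and Tsitsiklis (1989), from which we take the model and the idea of hiding a small leak between two absorbing sets. Our results go further in three respects:

(a) Their results decide the exponent only for very small and for sufficiently large $K$. We locate the change exactly and decide the critical case.

(b) The constants in the base of their lower bounds decrease exponentially with $n$. Ours do not, so (1.2) shows exponential growth in the dimension with $K$, $\alpha$, and a small $\varepsilon$ all held fixed. For this we replace their pyramids by the distance to the queried set, a device familiar from numerical integration (Sukharev, 1979).

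(c) We obtain the smaller order with no mixing hypothesis, on a class in which some policies do not mix. The span of the optimal cost function is an established complexity parameter in reinforcement learning (Bartlett and Tewari, 2009), where a bound on it is usually assumed. Here it is deduced from $K$ alone.

Later work has studied randomized algorithms (Rust, 1997) and access to the dynamics through a simulator. In the latter model, Belomestny (2026) finds a transition of a different kind, in the exponent of $1/\varepsilon$, caused by atoms in the transition law.

Besides Facts 2.1–2.4, our proofs borrow several ideas. Comparison with an exponential weight on a segment is standard in localization arguments (Kannan *et al.*, 1995). The proof of Lemma 3.3 follows the method used by Santambrogio (2009) to bound transport densities. The function $V$ is a form of the doubling of variables of Ishii and Lions (1990). The exponent $1/2$ in (1.3) is the usual one for the time spent near an almost tangential fixed point (Pomeau and Manneville, 1980).

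The numerical value of $K^*$ depends on the use of unit cubes and the maximum norm, and we have not tried to optimize the other constants. The lower bound in Theorem 4.2 needs a control dimension that grows as $K\uparrow K^*$. For fixed $n$ and $m$, Theorem 3.1 still bounds the rate of divergence, but we have not determined the true rate.
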